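# The Exact Computational Price of Maximin Robust Experimental Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximin robust Bayesian experimental design replaces the expected information gain by Sibson's $\alpha$-mutual information, with $\alpha\in(0,1)$. We determine how well this objective can be optimized in polynomial time when a design is a batch of $k$ conditionally independent experiments. If the best batch is worth $I$ nats, then, unless $\mathsf{NP}=\mathsf{RP}$, the optimal guarantee is
$$-\frac{1}{1-\alpha}\log\Big(\frac1e+\Big(1-\frac1e\Big)e^{-(1-\alpha)I}\Big),$$
up to an arbitrarily small constant. This curve tends to the classical $(1-1/e)I$ as $\alpha\to1$. For every fixed $\alpha<1$, however, it stays below $1/(1-\alpha)$ nats, no matter how informative the best batch is. The lower bound holds for binary experiments, with exact evaluation of the objective, and for stochastic policies. Greedy selection attains it for large $k$, although the underlying set function is not submodular. If the ambiguity radius is fixed instead of $\alpha$, no positive guarantee in terms of the optimal value is possible.

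## 1 Introduction

Experiments are often planned in batches. A laboratory picks a panel of assays, or an engineer picks a set of sensor sites, from a much longer list of candidates. The Bayesian criterion for this choice is the expected information gain (Lindley, 1956; Chaloner and Verdinelli, 1995). There are exponentially many batches, but the search is manageable. When outcomes are independent given the parameter, adding experiments greedily secures a fraction $1-1/e$ of the optimal gain, and this fraction is the best possible in polynomial time (Nemhauser et al., 1978; Krause and Guestrin, 2005).

The expected information gain takes the model at face value. Abdulsamad et al. (2026) let an adversary perturb the model within a Kullback–Leibler ball, and show that the resulting game leads to Sibson's $\alpha$-mutual information. They then control the Monte Carlo error of this objective by a PAC-Bayes bound, which they propose to maximize by stochastic policy search. The bound certifies the value of whichever policy the search returns. The natural next step would be a guarantee that an efficient search returns a good policy, as it does for the nominal criterion.

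We find the exact limit of any such guarantee. Our lower bound shows that no efficient method can promise more than $1/(1-\alpha)$ nats, even when the best batch is worth arbitrarily many. Running $c$ times as many experiments raises this ceiling only to $c/(1-\alpha)$. Better estimators cannot help, because the objective is available in closed form on the hard instances.

The lower bound is a short reduction from maximum coverage. Most of the work goes into proving that it is tight, at every information level and for arbitrary finite likelihoods. Standard weak-submodularity arguments reach only $\alpha/(1-\alpha)$ nats. We close the gap with an inequality for conditional variances, applied to the adversary's worst-case model.

Section 2 fixes the setting. Section 3 states the lower bound, and Section 4 the matching algorithm. Section 5 treats a fixed ambiguity radius. Section 6 covers earlier work, and Section 7 examines two noisy model families. All proofs are in the appendix.

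## 2 Background

**Batch Designs.** An *instance* consists of a finite parameter set $\Theta$ of size $m$, a prior $p(\theta)$, a list of $n$ candidate experiments, and a budget $k$ written in unary. Experiment $i$ has a finite outcome set and a likelihood table $p_i(x\mid\theta)$. All probabilities are rational and given explicitly.

A *batch* $S$ is a multiset of experiments, and $S+T$ denotes multiset union. Outcomes are independent given $\theta$, so the likelihood $p_S(x\mid\theta)$ of a batch is the product of those of its members. Logarithms are natural. We fix a rational $\alpha\in(0,1)$ and write $s=1/\alpha$.

**Robust Expected Information Gain.** In the game of Abdulsamad et al. (2026), the value of a batch at radius $\rho>0$ is
$$V_\rho(S)=\min\Big\{\mathbb D_{\rm KL}[\,q(\theta,x)\,\|\,p(\theta)q(x)\,]\;:\;\mathbb D_{\rm KL}[\,q(\theta,x)\,\|\,p(\theta)p_S(x\mid\theta)\,]\le\rho\Big\}.$$
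Their Proposition 1 shows that replacing the constraint by a penalty of weight $\alpha/(1-\alpha)$ gives the information measure of Sibson (1969).

**Definition 1 (Robust gain and residual).** For a prior $\mu$ and a batch $S$, let
$$h(x)=\sum_\theta\mu(\theta)\,p_S(x\mid\theta)^\alpha,\qquad R_\mu(S)=\Big(\sum_x h(x)^s\Big)^{\alpha}.$$
We call $R(S)=R_p(S)$ the *residual*. The robust expected information gain and its optimum are
$$I_\alpha(S)=-\frac{\log R(S)}{1-\alpha},\qquad \mathrm{OPT}=\max_{|S|\le k}I_\alpha(S).$$

The *tilted marginal* and *tilted posterior* of $S$ are
$$\nu(x)=\frac{h(x)^s}{R_\mu(S)^s},\qquad \mu_x(\theta)=\frac{\mu(\theta)\,p_S(x\mid\theta)^\alpha}{h(x)}.$$
Their product $q^\star(\theta,x)=\nu(x)\mu_x(\theta)$ is the adversary's optimal model in the penalized game. We discard parameters and outcomes of probability zero. Both $I_\alpha(S)$ and $V_\rho(S)$ lie in $[0,\log m]$, because the adversary may play the nominal model.

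**Efficient Guarantees.** The output law of a randomized algorithm is a stochastic design policy. The following definition therefore covers every policy that can be computed and sampled in polynomial time.

**Definition 2 (Efficient guarantee).** Fix a rational $c\ge1$. A nondecreasing function $\psi$ is an *efficient guarantee with budget factor $c$* if some randomized polynomial-time algorithm returns, on every instance, a batch $S$ with
$$|S|\le ck\qquad\text{and}\qquad\mathbb E[I_\alpha(S)]\ge\psi(\mathrm{OPT}).$$

## 3 A Ceiling on Efficient Robust Design

Our results are expressed through the increasing concave function
$$\varphi_{\alpha,c}(I)=-\frac{1}{1-\alpha}\log\Big(e^{-c}+(1-e^{-c})\,e^{-(1-\alpha)I}\Big)\;<\;\frac{c}{1-\alpha}.$$

**Proposition 1 (Lower bound).** *Fix $c\ge1$, $I>0$ and $\varepsilon>0$. It is NP-hard to distinguish instances with $\mathrm{OPT}\ge I$ from instances in which every batch of at most $ck$ experiments satisfies*
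$$I_\alpha(S)\le\varphi_{\alpha,c}(I)+\varepsilon .$$
*This holds even if every outcome is a deterministic binary function of $\theta$. In the second case, the bound also holds for the history of any rule that chooses at most $ck$ experiments sequentially.*

The ceiling has a simple cause. Suppose a batch fails to separate the parameters in a set of prior mass $u$. Shannon's criterion still gives credit for everything learned outside that set. The robust criterion is at most $\log(1/u)/(1-\alpha)$, whatever happens elsewhere. Hardness of maximum coverage prevents an efficient method from pushing $u$ below $e^{-c}$.

## 4 Greedy Selection Attains the Ceiling

For $\tau\ge0$, the *$\tau$-greedy rule* starts from $S_0=\emptyset$ and sets $S_{t+1}=S_t+i$ for some $i$ with
$$R(S_t+i)\le\min_j R(S_t+j)+\tau/k .$$
For $\tau=0$, this is ordinary greedy maximization of $I_\alpha$.

**Structure of the Residual.** Write $A(P,Q)=\sum_xP(x)^\alpha Q(x)^{1-\alpha}\in[0,1]$ for the affinity of two distributions. We use four elementary facts. The first is Sibson's variational formula, and the last is data processing (see Verdú, 2015).

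**Lemma 1 (Residual calculus).** *For every prior $\mu$ and all batches $S,T$:*

*(a) $R_\mu(S)=\max_Q\mathbb E_\mu\,A(p_S(\cdot\mid\theta),Q)$, and the tilted marginal attains the maximum.*

*(b) $R_\mu(S+T)^s=R_\mu(S)^s\;\mathbb E_{x\sim\nu}[R_{\mu_x}(T)^s]$, where $\nu$ and $\mu_x$ belong to $S$.*

*(c) $1-R_\mu(T)\le\sum_{i\in T}(1-R_\mu(i))$.*

*(d) Passing the outcomes through a channel that does not depend on $\theta$ cannot decrease $R_\mu$.*

Matching Proposition 1 amounts to obtaining a fraction $1-e^{-c}$ of the optimal value of $1-R$. This would be classical if $1-R$ were submodular.

**Remark 1 (Submodularity fails).** Take a uniform prior on $k\ge2$ blocks of size $D$, and let $D\to\infty$. Experiment $0$ reports the block of $\theta$. Experiment $j\in\{1,\dots,k\}$ reports $\theta$ if it lies in block $j$, and a blank otherwise.

After experiment $0$, the residual is $k^{\alpha-1}$. The other $k$ experiments together remove all of it. Their separate gains sum to only $k^\alpha-(k-1)^\alpha\sim\alpha k^{\alpha-1}$. The worst-case submodularity ratio of $1-R$, in the sense of Das and Kempe (2011), is thus at most $\alpha$. For $c=1$, an analysis through this ratio cannot promise more than $\alpha/(1-\alpha)$ nats.

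**Ruling Out Outcome-Specific Experiments.** In Remark 1, each remaining experiment is weak on average, yet every outcome makes one of them decisive. The next lemma shows that this can happen only after much information has been gathered. For a vector-valued $u$, write $\mathbb V(u\mid x)=\mathbb E[\,\|u-\mathbb E[u\mid x]\|^2\mid x\,]$.

**Lemma 2 (Uniform conditional variance).** *Let $(\theta,x)$ have a finitely supported law $q$, and let $\ell(\theta,x)=q(\theta,x)/(q(\theta)q(x))$. Suppose $\mathbb E_q[\ell^{\zeta}]\le H$ for some $\zeta>0$. Let $u_1,\dots,u_k$ be functions of $\theta$ with values in Euclidean unit balls, and suppose $\mathbb E\,\mathbb V(u_i\mid x)\le\eta$ for each $i$. Then, for every integer $r\ge1$,*
$$\mathbb E\max_i\mathbb V(u_i\mid x)\le\frac{4\log H}{\zeta r}+8H^{\frac1{1+\zeta}}\Big(\frac{r\eta}{4}\Big)^{\frac{\zeta}{1+\zeta}}.$$

The bound does not depend on the number of functions. This matters because we use it with $\eta$ of order $1/k$, where summing over $i$ gives no decay. The adversary's model satisfies the moment condition automatically.

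**Lemma 3 (Moment of the worst-case model).** *For $q=q^\star$, we have $\mathbb E_q[\ell^{1-\alpha}]\le1/R_\mu(S)$.*

These lemmas give an error term that is uniform over priors, likelihoods and the number of steps.

**Proposition 2 (Greedy guarantee).** *Let $\gamma=(1-\alpha)/(3-2\alpha)$. On every instance and for every $t\ge0$, the $\tau$-greedy rule satisfies*
$$R(S_t)\le e^{-t/k}+(1-e^{-t/k})\,e^{-(1-\alpha)\mathrm{OPT}}+\tau+\frac{15}{\alpha^2(1-\alpha)}\,k^{-\gamma}.$$

Monte Carlo implements the $\tau$-greedy rule in polynomial time, and enumeration handles bounded $k$. This yields our main result.

**Corollary 1 (Exact approximation curve).** *For every rational $c\ge1$ and every $\varepsilon>0$, the function $\varphi_{\alpha,c}-\varepsilon$ is an efficient guarantee with budget factor $c$. Unless $\mathsf{NP}=\mathsf{RP}$, every efficient guarantee $\psi$ with budget factor $c$ satisfies $\psi(I)\le\varphi_{\alpha,c}(I)$ for all $I>0$.*

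For example, suppose the best batch is worth $10$ nats. With $k$ experiments, one can guarantee about $6.32$ nats under Shannon's criterion, but only about $1.98$ nats at $\alpha=1/2$. To guarantee $L$ robust nats, the budget factor must exceed $(1-\alpha)L$. The curve also determines the approximation ratio, including its leading constant.

**Corollary 2 (Approximation ratio).** *Fix $\varepsilon\in(0,1-\alpha)$, and consider instances with $\mathrm{OPT}\ge1$ and $m$ sufficiently large. A randomized polynomial-time algorithm using at most $k$ experiments achieves*
$$\mathbb E[I_\alpha(S)]\ge\frac{\mathrm{OPT}}{(1-\alpha+\varepsilon)\log m}.$$
*Unless $\mathsf{NP}=\mathsf{RP}$, no such algorithm achieves this with $-\varepsilon$ in place of $+\varepsilon$.*

**Remark 2 (Gibbs policies).** The PAC-Bayes bound of Abdulsamad et al. (2026) is maximized by a Gibbs policy. With exact evaluations and a uniform reference on the $n^k$ lists of experiments, this policy is $\pi(S)\propto e^{\lambda I_\alpha(S)}$. Comparison with a point mass in the Gibbs variational principle gives $\mathbb E_\pi I_\alpha\ge\mathrm{OPT}-k\log n/\lambda$. By Corollary 1, the policy with $\lambda=k\log n$ cannot be sampled in polynomial time unless $\mathsf{NP}=\mathsf{RP}$.

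## 5 Fixed Ambiguity Radius

The original game fixes $\rho$, and the corresponding order $\alpha$ varies with the design. This version is harder still.

**Proposition 3 (Lower bound at a fixed radius).** *Fix $\rho,L,\varepsilon>0$ and $c\ge1$. It is NP-hard to distinguish instances with $\max_{|S|\le k}V_\rho(S)\ge L$ from each of the following:*

*(i) instances in which $V_\rho(S)\le\varepsilon$ whenever $|S|\le k$;*

*(ii) instances in which $V_\rho(S)\le\rho$ whenever $|S|\le ck$.*

*Consequently, if $V_\rho$ replaces $I_\alpha$ in Definition 2 and $\mathsf{NP}\ne\mathsf{RP}$, every efficient guarantee satisfies $\psi\le0$ for $c=1$, and $\psi\le\rho$ for every $c$.*

Against a stochastic policy $\pi$, Abdulsamad et al. (2026) constrain the adversary only on average over $\pi$. Spending at most $\rho$ on each batch remains feasible, so the value of $\pi$ is at most $\mathbb E_\pi V_\rho(S)$. Proposition 3 therefore applies to their game as posed.

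## 6 Related Work

The closest result is that of Krause and Guestrin (2005). For Shannon information under conditional independence, they prove both the $1-1/e$ guarantee and its optimality. The curve in Corollary 1 reduces to their threshold as $\alpha\to1$. Our reductions follow their use of coverage hardness (Feige, 1998), in a version for enlarged budgets due to Ezra et al. (2024). We know of no earlier approximation threshold for Sibson's information with $\alpha<1$.

Other robust selection problems are known to be hard. Krause et al. (2008) show that the minimum of several submodular functions admits no multiplicative approximation, while a logarithmically larger budget suffices. He and Kempe (2016) prove related results for influence maximization. For a minimum over listed objectives, randomizing the solution restores a constant factor (Chen et al., 2017). Randomization does not help here, because the adversary chooses a model for each design. Ye et al. (2020) rule out constant factors for sensor selection in Kalman filtering, and Palamidessi and Romanelli (2020) study greedy feature selection under Rényi min-entropy. These works concern different objectives, as does the prior-robust information gain of Go and Isaac (2022).

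The proof of Lemma 2 adapts the entropy-increment method for random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015). In that method, a small increment of entropy controls all bounded harmonic functions at once. We apply the idea to the two-block Gibbs sampler of the worst-case model, and combine it with a spectral estimate and a change of measure.

## 7 Noisy Examples

The experiments in Proposition 1 are noiseless. The obstruction persists in two standard noisy settings.

**Linear Regression.** For a Gaussian prior and Gaussian noise of variance $\sigma^2$, the closed form in Abdulsamad et al. (2026) equals Shannon's information at noise variance $\sigma^2/\alpha$. The $1-1/e$ guarantee thus survives in their regression example. Changing the prior is enough to lose it.

**Proposition 4 (Regression with a discrete prior).** *The statement of Proposition 1 about batches also holds when experiment $i$ returns $\theta_i+\mathrm N(0,\sigma^2)$, the prior has explicitly listed support in $\{0,1\}^n$, and $\sigma^2=1/\lceil16\log k\rceil$.*

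**Likelihoods Bounded Below.** The statistical analysis of Abdulsamad et al. (2026) assumes bounded likelihood ratios. A uniform floor on the likelihood of each experiment does restore a constant factor, but the factor must deteriorate with the floor.

**Proposition 5 (Likelihood floor).** *Fix a rational $\delta\in(0,1/2)$ and $\varepsilon>0$. Consider instances with $p_i(x\mid\theta)\ge\delta$ for all $i,x,\theta$. Put*
$$\Lambda=(1-\alpha)\log(1/\delta),\qquad \omega=(1-e^{-\Lambda})/\Lambda,\qquad \kappa=\min\{\alpha,1-\alpha\}.$$

*(a) With $\tau=\varepsilon(1-\alpha)/m$, the $\tau$-greedy rule gives $I_\alpha(S_k)\ge(1-e^{-\alpha\omega})\,\mathrm{OPT}-\varepsilon$.*

*(b) Even for binary outcomes, it is NP-hard to distinguish $(1-\alpha)\mathrm{OPT}\ge\kappa\log(1/\delta)-1$ from $(1-\alpha)\mathrm{OPT}\le1+\varepsilon$.*

Up to an arbitrarily small additive error, the best achievable fraction of the optimum is therefore $\Theta_\alpha(1/\log(1/\delta))$ as $\delta\to0$.

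## 8 Discussion

Maximin robustness changes what an efficient design method can promise. The classical factor $1-1/e$ still appears, but it applies to the bounded quantity $1-e^{-(1-\alpha)I_\alpha}$. On the scale of information, this leaves a ceiling of $1/(1-\alpha)$ nats. For large batches, no polynomial-time policy search improves on greedy selection by a constant in the worst case, unless $\mathsf{NP}=\mathsf{RP}$.

These are worst-case results, and structured models can be much easier. The algorithm assumes an explicit finite model and competes with the best batch, not the best sequential rule. We have not optimized the exponent or the constant in Proposition 2, so its error term is small only for large $k$. At a fixed radius with $c>1$, we prove that the optimal guarantee is at most $\rho$ but do not determine it.

## References

- H. Abdulsamad, S. Iqbal, C. A. Naesseth, T. Matsubara and A. Corenflos. Maximin robust Bayesian experimental design. arXiv:2603.14094, 2026.
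- I. Benjamini, H. Duminil-Copin, G. Kozma and A. Yadin. Disorder, entropy and harmonic functions. *Annals of Probability*, 43, 2015.
- K. Chaloner and I. Verdinelli. Bayesian experimental design: A review. *Statistical Science*, 10, 1995.
- R. Chen, B. Lucier, Y. Singer and V. Syrgkanis. Robust optimization for non-convex objectives. *NeurIPS*, 2017.
- A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60, 2014.
- T. Ezra, M. Feldman and M. Schlesinger. On the (in)approximability of combinatorial contracts. *ITCS*, 2024. Numbering as in arXiv:2311.18425.
- U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45, 1998.
- J. Go and T. Isaac. Robust expected information gain for optimal Bayesian experimental design using ambiguity sets. *UAI*, 2022.
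- X. He and D. Kempe. Robust influence maximization. *KDD*, 2016.
- V. A. Kaimanovich and A. M. Vershik. Random walks on discrete groups: Boundary and entropy. *Annals of Probability*, 11, 1983.
- F. Kittaneh and Y. Manasrah. Improved Young and Heinz inequalities for matrices. *Journal of Mathematical Analysis and Applications*, 361, 2010.
- F. Kittaneh and Y. Manasrah. Reverse Young and Heinz inequalities for matrices. *Linear and Multilinear Algebra*, 59, 2011.
- A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. *UAI*, 2005.
- A. Krause, H. B. McMahan, C. Guestrin and A. Gupta. Robust submodular observation selection. *Journal of Machine Learning Research*, 9, 2008.
- D. V. Lindley. On a measure of the information provided by an experiment. *Annals of Mathematical Statistics*, 27, 1956.
- G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.
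- C. Palamidessi and M. Romanelli. Feature selection in machine learning: Rényi min-entropy vs Shannon entropy. arXiv:2001.09654, 2020.
- R. Sibson. Information radius. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 14, 1969.
- S. Verdú. α-mutual information. *Information Theory and Applications Workshop*, 2015.
- L. Ye, N. Woodford, S. Roy and S. Sundaram. On the complexity and approximability of optimal sensor selection and attack for Kalman filtering. arXiv:2003.11951, 2020.

## A Organization of the Appendix

- Appendix B.1 proves the main lower bound.
- Appendices B.2–B.5 analyze the greedy rule.
- Appendices B.6 and B.7 derive the two corollaries.
- Appendices B.8–B.10 treat the fixed radius and the noisy examples.

## B Proofs

### B.1 Proof of Proposition 1

All our reductions start from the following result.

**Lemma 4 (Gap coverage; Feige, 1998; Ezra et al., 2024, Proposition 3.2).** *Fix $c\ge1$ and $\eta\in(0,1/e)$. Given an integer $k$ and subsets $C_1,\dots,C_n$ of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish the following cases.*

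- *YES: some $k$ of the sets partition $U$.*
- *NO: every collection of at most $ck$ sets leaves at least a fraction $e^{-c}-\eta$ of $U$ uncovered.*

We may assume that $k$ exceeds any given constant, since bounded $k$ can be decided by enumeration.

By continuity, we can choose a rational $b\in(0,e^{-(1-\alpha)I})$ and a small $\eta>0$ such that
$$b+(1-b)(e^{-c}-\eta)\ge\exp\{-(1-\alpha)(\varphi_{\alpha,c}(I)+\varepsilon)\}.\tag{1}$$
Let $\Theta=U\cup\{\circ\}$. The prior gives mass $b$ to $\circ$ and spreads the rest uniformly over $U$. Experiment $i$ returns $\mathbf 1\{\theta\in C_i\}$. The likelihoods are $0$ or $1$, so $h(x)$ is the probability of the outcome $x$.

In the YES case, the partitioning batch has
$$R=\big(b^s+k^{1-s}(1-b)^s\big)^\alpha\le b+k^{\alpha-1}.\tag{2}$$
For large $k$, this is at most $e^{-(1-\alpha)I}$. Hence $\mathrm{OPT}\ge I$.

A batch that leaves a fraction $u$ of $U$ uncovered has
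$$R(S)\ge h(0,\dots,0)=b+(1-b)u.\tag{3}$$
In the NO case, $u\ge e^{-c}-\eta$ whenever $|S|\le ck$, so (1) gives the claim.

For a deterministic sequential rule, apply (3) to the experiments it performs when every answer is zero. For a randomized rule, include the independent seed in the history. Then $R^s$ is the average over the seed of its deterministic values, and the same bound follows. ∎

### B.2 Proof of Lemma 1

(a) Hölder's inequality gives
$$\mathbb E_\mu A(p_S(\cdot\mid\theta),Q)=\sum_xh(x)Q(x)^{1-\alpha}\le\Big(\sum_xh(x)^s\Big)^\alpha,$$
with equality at $Q\propto h^s$. In particular, $0<R_\mu(S)\le1$.

(b) Let $x$ and $y$ be the outcomes of $S$ and $T$. By conditional independence,
$$\sum_\theta\mu(\theta)p_{S+T}(x,y\mid\theta)^\alpha=h(x)\sum_\theta\mu_x(\theta)p_T(y\mid\theta)^\alpha.$$
Raise both sides to the power $s$ and sum over $x$ and $y$. The identity also shows that adding experiments never increases the residual.

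(c) For $i\in T$, let $\nu_i$ be the tilted marginal of experiment $i$, and put $A_i(\theta)=A(p_i(\cdot\mid\theta),\nu_i)\in[0,1]$. Taking $Q=\prod_i\nu_i$ in (a) gives
$$R_\mu(T)\ge\mathbb E_\mu\prod_{i\in T}A_i,\qquad \mathbb E_\mu A_i=R_\mu(i).\tag{4}$$
Now use $\prod_iA_i\ge1-\sum_i(1-A_i)$.

(d) Applying one channel to both arguments cannot decrease $A$. This is the data-processing inequality for Rényi divergence (van Erven and Harremoës, 2014). Combine it with (a).

Parts (a) and (d) also hold for continuous outcomes, with integrals in place of sums. ∎

### B.3 Proof of Lemma 2

Write $\mathcal I$ for Shannon's mutual information. By Jensen's inequality,
$$J:=\mathcal I(\theta;x)=\mathbb E_q\log\ell\le\zeta^{-1}\log H.$$
Define the Markov kernel $G(\theta,\theta')=\sum_xq(x\mid\theta)\,q(\theta'\mid x)$, whose stationary law is $q(\theta)$. We split each $u_i$ into a part smoothed by a power of $G$ and a remainder.

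**The smoothed part.** Draw $(\theta_0,x)\sim q$, then $\theta_1\sim q(\cdot\mid x)$, and then $\theta_2,\theta_3,\dots$ using $G$. The chain $(\theta_t)$ is stationary, and $(\theta_1,x)\sim q$.

Put $J_t=\mathcal I(\theta_0;\theta_t)$. For $t\ge1$, the sequence $\theta_0\to x\to\theta_1\to\theta_{t+1}$ is Markov. The chain rule and data processing give
$$\mathcal I(\theta_1;\theta_{t+1}\mid x)=J_t-\mathcal I(x;\theta_{t+1})\le J_t-J_{t+1}.$$
Summed over $t=1,\dots,r$, the right side is at most $J_1\le J$. We may therefore fix $t\in\{1,\dots,r\}$ with $\mathcal I(\theta_1;\theta_{t+1}\mid x)\le J/r$. Let
$$\Delta(\theta,x)=\Big\|G^t(\theta,\cdot)-\sum_{\theta'}q(\theta'\mid x)\,G^t(\theta',\cdot)\Big\|_1.$$
Pinsker's inequality gives $\mathbb E_q\Delta^2\le2J/r$.

Set $v_i=G^tu_i$. Since $\|u_i\|\le1$, we have $\|v_i(\theta)-\mathbb E[v_i\mid x]\|\le\Delta(\theta,x)$ for all $i$ simultaneously. Hence
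$$\mathbb E\max_i\mathbb V(v_i\mid x)\le 2J/r.\tag{5}$$

**The remainder.** On $L^2(q(\theta))$, we have $G=P^*P$, where $Pu=\mathbb E[u\mid x]$ is a contraction. Thus $G$ is self-adjoint with spectrum in $[0,1]$. Moreover,
$$\langle u_i,(\mathrm{Id}-G)u_i\rangle=\mathbb E\,\mathbb V(u_i\mid x)\le\eta.$$
For $\lambda\in[0,1]$, we have $(1-\lambda^t)^2\le t(1-\lambda)$. The spectral theorem, applied to each coordinate, gives $\mathbb E\|u_i-v_i\|^2\le r\eta$.

The function $e_i=\|u_i-v_i\|^2/4$ therefore takes values in $[0,1]$ and has mean at most $r\eta/4$. Let $i(x)$ maximize $\mathbb E[e_i\mid x]$, and write $\mathbb E_\otimes$ for expectation under $q(\theta)q(x)$. Under this product law, $i(x)$ is independent of $\theta$, so
$$\mathbb E_\otimes\big[e_{i(x)}(\theta)^{(1+\zeta)/\zeta}\big]\le\mathbb E_\otimes\big[e_{i(x)}(\theta)\big]\le r\eta/4 .$$
Also $\mathbb E_\otimes[\ell^{1+\zeta}]=\mathbb E_q[\ell^\zeta]\le H$. By Hölder's inequality,
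$$\mathbb E\max_i\mathbb E[e_i\mid x]=\mathbb E_\otimes\big[\ell\,e_{i(x)}\big]\le H^{\frac1{1+\zeta}}(r\eta/4)^{\frac\zeta{1+\zeta}}.\tag{6}$$

Finally, $\mathbb V(u_i\mid x)\le2\,\mathbb V(v_i\mid x)+8\,\mathbb E[e_i\mid x]$. Combining this with (5) and (6) proves the lemma. ∎

### B.4 Proof of Lemma 3

Write $R=R_\mu(S)$ and $A_\theta=A(p_S(\cdot\mid\theta),\nu)>0$. Since $h=R\,\nu^\alpha$, we have
$$q(\theta,x)=\frac{\mu(\theta)\,p_S(x\mid\theta)^\alpha\,\nu(x)^{1-\alpha}}{R},\qquad q(\theta)=\frac{\mu(\theta)A_\theta}{R},\qquad \ell=\frac1{A_\theta}\Big(\frac{p_S(x\mid\theta)}{\nu(x)}\Big)^\alpha.$$
Note that $q(x\mid\theta)=\nu(x)\,\ell(\theta,x)$ and $1-\alpha=\alpha(s-1)$. Jensen's inequality gives
$$\mathbb E_q[\ell^{1-\alpha}\mid\theta]\le\big(\mathbb E_q[\ell^{s-1}\mid\theta]\big)^\alpha=\Big(\sum_x\nu(x)\,\ell(\theta,x)^s\Big)^\alpha=\frac1{A_\theta}.$$
Averaging over $q(\theta)$ yields $1/R$. ∎

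### B.5 Proof of Proposition 2

We first compare the gain of one experiment with a variance. Recall that $\kappa=\min\{\alpha,1-\alpha\}$.

**Lemma 5 (Gain and variance).** *Let $u_i(\theta)$ be the unit vector with entries $\sqrt{p_i(y\mid\theta)}$. For every prior $\mu$,*
$$\kappa\,\mathbb V_\mu(u_i)\le1-R_\mu(i)\le2\,\mathbb V_\mu(u_i).$$

*Proof.* The refined Young inequalities of Kittaneh and Manasrah (2010, 2011) state that, for $a,b\ge0$,
$$\kappa(\sqrt a-\sqrt b)^2\le\alpha a+(1-\alpha)b-a^\alpha b^{1-\alpha}\le(1-\kappa)(\sqrt a-\sqrt b)^2.$$
Summing over outcomes gives
$$\kappa\|\sqrt P-\sqrt Q\|^2\le1-A(P,Q)\le\|\sqrt P-\sqrt Q\|^2.$$
By Lemma 1(a), $\kappa d\le1-R_\mu(i)\le d$, where
$$d=\min_Q\mathbb E_\mu\|u_i-\sqrt Q\|^2=2-2\|\mathbb E_\mu u_i\|.$$
Since $\mathbb V_\mu(u_i)=1-\|\mathbb E_\mu u_i\|^2$, we have $\mathbb V_\mu(u_i)\le d\le2\,\mathbb V_\mu(u_i)$. ∎

Let $T$ be an optimal batch of size $k$. Put $R^*=R(T)$ and $E_0=15k^{-\gamma}/(\alpha^2(1-\alpha))$. We claim that every batch $S$, with $R=R(S)$, satisfies
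$$\min_{i\in T}R(S+i)\le R-\frac{R-R^*-E_0}{k}.\tag{7}$$

Let $\nu$ and $\mu_x$ be the tilted marginal and posterior of $S$. Define
$$a_i(x)=1-R_{\mu_x}(i),\qquad g_i=\mathbb E_\nu[1-(1-a_i)^s]\ge\mathbb E_\nu a_i.$$
By Lemma 1(b) and concavity,
$$R(S+i)=R\,(1-g_i)^\alpha\le R\,(1-\alpha g_i).\tag{8}$$
Lemma 1(b) and Jensen's inequality also give
$$\mathbb E_\nu R_{\mu_x}(T)\le\big(\mathbb E_\nu R_{\mu_x}(T)^s\big)^\alpha=\frac{R(S+T)}{R}\le\frac{R^*}{R}.\tag{9}$$

If $g_i\ge s/k$ for some $i\in T$, then (8) gives $R(S+i)\le R-R/k$, which implies (7). We may therefore assume that $\mathbb E_\nu a_i\le s/k$ for every $i\in T$.

**The largest conditional gain is small.** Let $M(x)=\max_{i\in T}a_i(x)$. We work under $q^\star$, whose conditional law given $x$ is $\mu_x$. Lemma 5 gives
$$\mathbb E\,\mathbb V(u_i\mid x)\le\eta:=\frac1{\alpha\kappa k}\quad(i\in T),\qquad M(x)\le2\max_{i\in T}\mathbb V(u_i\mid x).$$
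By Lemma 3, Lemma 2 applies with $\zeta=1-\alpha$ and $H=1/R$. Using $R\log(1/R)\le1/e$ and $R\cdot R^{-1/(1+\zeta)}\le1$, we obtain
$$R\;\mathbb E_\nu M\le\frac{8}{e\zeta r}+16\Big(\frac{r\eta}{4}\Big)^{\frac{\zeta}{1+\zeta}}.$$
Take $r=\lceil k^\gamma\rceil\le2k^\gamma$, so that $r\eta/4\le k^{\gamma-1}/(2\kappa^2)$. Since $\gamma=\zeta/(1+2\zeta)$, we have $(1-\gamma)\zeta/(1+\zeta)=\gamma$. Also $\zeta/(1+\zeta)\le1/2$, $2\kappa^2\le1$ and $\zeta\ge\kappa$. Therefore
$$R\;\mathbb E_\nu M\le\Big(\frac8e+\frac{16}{\sqrt2}\Big)\frac{k^{-\gamma}}{\kappa}\le\frac{15\,k^{-\gamma}}{\kappa}.$$
Since $\kappa\ge\alpha(1-\alpha)$, this gives
$$sR\;\mathbb E_\nu M\le E_0.\tag{10}$$

**Summing the gains.** For $a\in[0,1]$, we have $1-(1-a)^s\ge1-e^{-sa}\ge sa/(1+sa)$. Together with Lemma 1(c) for the prior $\mu_x$, this yields
$$\alpha\sum_{i\in T}\big(1-(1-a_i(x))^s\big)\ge\frac{\sum_{i\in T}a_i(x)}{1+sM(x)}\ge\frac{1-R_{\mu_x}(T)}{1+sM(x)}\ge1-R_{\mu_x}(T)-sM(x).$$
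Average over $\nu$ and multiply by $R$. By (9) and (10),
$$\sum_{i\in T}\alpha g_iR\ge R-R^*-E_0.$$
The largest of the $k$ summands is at least their mean, so (8) proves (7).

**Iteration.** Put $E=E_0+\tau$. By (7), the $\tau$-greedy rule satisfies
$$R(S_{t+1})-R^*-E\le(1-1/k)\,\big(R(S_t)-R^*-E\big).$$
Since $R(S_0)=1$, we get $R(S_t)\le R^*+E+e^{-t/k}(1-R^*)$. Substituting $R^*=e^{-(1-\alpha)\mathrm{OPT}}$ completes the proof. ∎

### B.6 Proof of Corollary 1

**Algorithm.** Let $p_S(x)$ be the nominal marginal of the outcome. Then
$$R(S)^s=\mathbb E_{x\sim p_S}\big[h(x)^s/p_S(x)\big].$$
The integrand lies in $[0,1]$ by Jensen's inequality. It can be evaluated to any inverse-polynomial precision by summing over the $m$ parameters.

Since $|y^\alpha-z^\alpha|\le|y-z|^\alpha$, estimating $R(S)^s$ within $(\tau/2k)^s$ estimates $R(S)$ within $\tau/2k$. By Hoeffding's inequality, $O((2k/\tau)^{2s}\log(2/\delta'))$ samples suffice, with failure probability $\delta'$. A union bound shows that the $\tau$-greedy rule can be run in time polynomial in the input size and $1/\tau$, with arbitrarily small constant failure probability.

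Fix a constant $k_0$. If $k>k_0$, run this rule for $\lfloor ck\rfloor$ steps, and note that $e^{-\lfloor ck\rfloor/k}\le e^{-c}+1/k$. If $k\le k_0$, estimate the residuals of all batches of size $k$ and return the best, which has $R\le R^*+\tau$. Given $\varepsilon'>0$, take $k_0$ large and $\tau$ small. In both cases, with probability at least $1-\varepsilon'$,
$$R(S)\le e^{-c}+(1-e^{-c})R^*+\varepsilon'.$$
On this event, $I_\alpha(S)\ge\varphi_{\alpha,c}(\mathrm{OPT})-e^c\varepsilon'/(1-\alpha)$. Since $I_\alpha\ge0$ and $\varphi_{\alpha,c}\le c/(1-\alpha)$, the expected shortfall is at most $(e^c+c)\varepsilon'/(1-\alpha)$. Choose $\varepsilon'$ to make this at most $\varepsilon$.

**Optimality.** Suppose that $\psi(I)\ge\varphi_{\alpha,c}(I)+2\varepsilon$ for some $I,\varepsilon>0$. Run the corresponding algorithm on the instance of Appendix B.1. In the YES case, its expected gain is at least $\psi(I)$. Since $I_\alpha\le\log m$, it returns a batch with $I_\alpha(S)>\varphi_{\alpha,c}(I)+\varepsilon$ with probability at least $\varepsilon/\log m$.

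By (1) and (3), such a batch leaves less than a fraction $e^{-c}-\eta$ of $U$ uncovered. This can be checked in polynomial time, and it never happens in the NO case. Repeating the algorithm $O(\varepsilon^{-1}\log m)$ times solves the problem of Lemma 4 with one-sided error. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

### B.7 Proof of Corollary 2

Let $f=\varphi_{\alpha,1}-\varepsilon'$, with $\varepsilon'$ small enough that $f(1)>0$. By concavity, for $I\in[1,\log m]$,
$$f(I)\ge I\min\{f(1),\,f(\log m)/\log m\}.$$
As $m\to\infty$, we have $f(\log m)\to1/(1-\alpha)-\varepsilon'$. For small $\varepsilon'$, Corollary 1 now gives the first claim.

For the second claim, apply Lemma 4 with $c=1$, and put the uniform prior on $\Theta=U$. Experiment $i$ returns $\theta$ if $\theta\in C_i$, and a blank otherwise. In the YES case, the partitioning batch identifies $\theta$, so $\mathrm{OPT}=\log m$. A batch that leaves a fraction $u$ uncovered has $R\ge u$.

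The stronger guarantee would give expected gain at least $1/(1-\alpha-\varepsilon)$ in the YES case. For small $\eta$, this exceeds $-\log(e^{-1}-\eta)/(1-\alpha)$ by a constant. The repetition argument of Appendix B.6 then gives $\mathsf{NP}=\mathsf{RP}$. ∎

### B.8 Proof of Proposition 3

Apply Lemma 4 with $\eta=e^{-c}/2$, taking $c=1$ in part (i). Let $\Theta=(U\cup\{\circ\})\times\{1,\dots,D\}$. The first coordinate has the prior of Appendix B.1, with mass $b$ at $\circ$. The second is independent and uniform.

If the first coordinate lies in $C_i$, experiment $i$ reveals $\theta$. Otherwise it returns a blank with probability $z$ and reveals $\theta$ with probability $1-z$.

**Parameters.** Put $b'=b+(1-b)e^{-c}/2$. We choose rational $b$ and $z$, and a constant $\rho'>\rho$, such that
$$z^kb\le e^{-\rho'}\qquad\text{and}\qquad z^kb'\ge e^{-\rho}.\tag{11}$$

For (i), fix $b\in(\max\{e^{-\varepsilon},e^{-\rho}\},1)$. Then fix $\rho'>\rho$ with $e^{-\rho}/b'<e^{-\rho'}/b$. Condition (11) asks that $z^k$ lie in a fixed subinterval of $(0,1)$ of positive length. The map $z\mapsto z^k$ is $k$-Lipschitz on $[0,1]$, so a grid of $O(k)$ points contains a suitable $z$.

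For (ii), take $z=1$. Take $b<e^{-\rho}$ close enough to $e^{-\rho}$ that $b'\ge e^{-\rho}$, and put $\rho'=-\log b$.

Let $B$ be the event that all outcomes are blank.

**NO case.** Consider a batch of the permitted size. The parameters whose first coordinate it leaves uncovered have prior mass $w\ge b'$. In both parts, (11) gives $p(B)=z^{|S|}w\ge e^{-\rho}$. The adversary can thus condition the nominal model on $B$, at cost $-\log p(B)\le\rho$.

The outcome is then constant, and $\theta$ follows the prior conditioned on the uncovered set. The payoff is $-\log w\le-\log b'$. This is at most $\varepsilon$ in (i) and at most $\rho$ in (ii).

**YES case.** For the partitioning batch, $p(B)=z^kb\le e^{-\rho'}$. Let $q$ be feasible, and put $y=1-q(B)$. Data processing gives
$$\rho\ge(1-y)\rho'-H_2(y),$$
where $H_2$ is the binary entropy. The right side tends to $\rho'>\rho$ as $y\to0$. Hence $y\ge y_0$ for a constant $y_0>0$ depending only on $\rho$ and $\rho'$.

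Since $q$ is absolutely continuous with respect to the nominal model, every outcome outside $B$ determines $\theta$ under $q$. Each parameter has prior mass at most $1/D$. The payoff therefore satisfies
$$\mathbb E_{q(x)}\,\mathbb D_{\rm KL}[\,q(\theta\mid x)\,\|\,p(\theta)\,]\ge y_0\log D.$$
Taking the constant $D=\lceil e^{L/y_0}\rceil$ makes this at least $L$.

The NO-case bounds use only the uncovered fraction of the batch. The repetition argument of Appendix B.6 thus gives the statement about efficient guarantees. ∎

### B.9 Proof of Proposition 4

In the instance of Appendix B.1, replace each parameter by its incidence vector $(\mathbf 1\{\theta\in C_i\})_{i\le n}$. Merging equal vectors changes no residual. The regression outcomes are the noiseless outcomes plus independent noise, so Lemma 1(d) preserves the bound (3). This settles the NO case.

In the YES case, threshold the $k$ outcomes of the partitioning batch at $1/2$. For each $\theta$, the thresholded law $P'$ is within total variation $ke^{-1/(8\sigma^2)}\le1/k$ of the noiseless law $P$. For every $Q$, subadditivity of $y\mapsto y^\alpha$ and Hölder's inequality give
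$$A(P',Q)-A(P,Q)\le\sum_x\big(P'(x)-P(x)\big)_+^\alpha\,Q(x)^{1-\alpha}\le k^{-\alpha}.$$
By Lemma 1(a), Lemma 1(d) and (2), the regression batch has residual at most $b+k^{\alpha-1}+k^{-\alpha}$. For large $k$, this is below $e^{-(1-\alpha)I}$. ∎

### B.10 Proof of Proposition 5

(a) Under any prior $\mu$, the tilted marginal of a single experiment satisfies $\nu_i\ge\delta$, because $h^s\ge\delta$ and $R_\mu(i)\le1$. Hence the affinities in (4) satisfy
$$A_i(\theta)\ge\delta^{1-\alpha}\sum_xp_i(x\mid\theta)^\alpha\ge e^{-\Lambda}.$$
By convexity, $-\omega\log y\le1-y$ on $[e^{-\Lambda},1]$. Thus (4) and Jensen's inequality give
$$-\omega\log R_\mu(T)\le\sum_{i\in T}\mathbb E_\mu[-\omega\log A_i]\le\sum_{i\in T}(1-R_\mu(i)).$$
Use the notation of Appendix B.5, take $\mu=\mu_x$, and average over $\nu$. Jensen's inequality and (9) give $\sum_{i\in T}g_i\ge\omega\log(R/R^*)$.

By (8), $\log(R/R(S+i))\ge\alpha g_i$. Some $i\in T$ therefore satisfies
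$$I_\alpha(S+i)-I_\alpha(S)\ge\frac{\alpha\omega}{k}\big(\mathrm{OPT}-I_\alpha(S)\big).$$
Every residual is at least $m^{\alpha-1}\ge1/m$, so the tolerance $\tau/k$ costs at most $\varepsilon/k$ nats per step. Iterating $k$ times proves (a).

(b) Apply Lemma 4 with $c=1$ and the uniform prior on $U$. Experiment $i$ returns $\mathbf 1\{\theta\in C_i\}$, flipped with probability $\delta$. In the NO case, Lemma 1(d) gives $R(S)\ge e^{-1}-\eta$ whenever $|S|\le k$. For small $\eta$, this implies $(1-\alpha)\mathrm{OPT}\le1+\varepsilon$.

In the YES case, let $W$ be the density of $\mathrm{Bernoulli}(1-\delta)$ with respect to $\mathrm{Bernoulli}(\delta)$. Let $y_1,\dots,y_k$ be independent $\mathrm{Bernoulli}(\delta)$ variables. The partitioning batch has
$$R^s=\mathbb E\Big[\Big(\frac1k\sum_{j=1}^kW(y_j)^\alpha\Big)^s\Big].$$
This depends on the instance only through $k$. By the law of large numbers and bounded convergence, as $k\to\infty$,
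$$R\longrightarrow\mathbb E[W(y_1)^\alpha]=\delta^\alpha(1-\delta)^{1-\alpha}+\delta^{1-\alpha}(1-\delta)^\alpha\le2\delta^\kappa.$$
For large $k$, we thus have $R\le e\,\delta^\kappa$. Hence $(1-\alpha)\mathrm{OPT}\ge\kappa\log(1/\delta)-1$. ∎
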